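# The Exact Trade-off between Regret and Unfair Pairs in Utility-Fair Contextual Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A personalized pricing policy is utility fair if the price gap between any two customers is at most a fixed multiple of the gap between their baseline utilities. Chen, Simchi-Levi and Wang introduced this requirement and gave $T^{2/3}$ as the optimal regret of learning demand under it. We show that with two or more features this regret requires substantial unfairness, and we determine how much. Suppose one random pair of customers is audited per period and at most $V$ audits may fail in expectation. For $\sqrt T\ll V\ll T$ we find the minimax regret with its leading constant. Around each demand model it follows a hyperbola $\kappa^2T^{3/2}/V$ and then a tangent line, with the change at $V\asymp T^{3/4}$. In particular, $V=O(\sqrt T)$ forces linear regret, and the best rate that regret and unfairness can share is $T^{3/4}$. The lower bound covers all measurable policies and rests on a sharp inequality for inversions under a random shift.

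**Keywords:** Contextual pricing, Demand learning, Individual fairness, Local asymptotic minimax, Utility fairness

## 1. Introduction

A firm that personalizes prices may be asked why two customers were quoted different amounts. Utility fairness, proposed by Chen, Simchi-Levi and Wang (2023; henceforth CSW), accepts one explanation: the customers value the product differently. It requires $|\pi(x)-\pi(x')|\le\delta|(x-x')^\top\theta|$, where $\pi(x)$ is the price for features $x$ and $x^\top\theta$ is the baseline utility.

The standard depends on $\theta$, which the firm must learn from sales. CSW handle this with a *cushion*: prices rise with estimated utility at a slope slightly below $\delta$. A cushion absorbs errors in the length of $\theta$. It cannot fully absorb errors in its direction, since two customers with equal utility then have different estimated utilities. The relevant question is therefore how many pairs a learning firm must treat unfairly, and what it costs to reduce that number.

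A rough calculation suggests the answer. With estimation error $t^{-1/2}$, a cushion of size $s$ loses revenue of order $s$ and leaves a fraction $t^{-1/2}/s$ of pairs unfair. However, the firm need not use a cushion. It could use price tiers, treat segments differently, or abandon fairness for a few profitable customers. We prove that no such device improves on a well-shaped cushion, even by a constant factor, until the budget is large enough for deliberate unfairness to pay. Our contributions are as follows.

1. We prove two single-period inequalities for arbitrary measurable policies (Sec. 4). One bounds the revenue lost by a policy with few unfair pairs. The other bounds, with the best constant, the number of unfair pairs that estimation error creates.

2. We derive a lower bound on regret under a budget of $V$ unfair pairs (Sec. 5.1). It holds around every demand model in our class, even when the feature distribution is known.

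3. We give an algorithm that attains the bound, including its constant (Secs. 5.2 and 5.3). Its cushion decays like $t^{-1/4}$ and varies with utility according to a square-root rule.

4. We deduce that the guarantee stated in Theorem 4 of CSW cannot hold in dimension $d\ge2$, for their algorithm or any other, and we identify the budget needed to recover its regret (Corollary 1 and Remark 1).

## 2. Related Works

**Fairness in pricing.** The model, the linear form of the optimal fair policy, the two-price pilot and the cushion all come from CSW. They state upper and lower regret bounds of order $T^{2/3}$, up to logarithms, for algorithms that are exactly fair with high probability. We know of no stronger lower bound in the literature for their model. They attribute the difficulty to collinearity between features and optimal prices. Our instances have no such collinearity. Regret under fairness constraints between groups is studied by Chen et al. (2021), Xu et al. (2023) and Liu and Sun (2025).

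**Approximate individual fairness.** Utility fairness is a Lipschitz condition in the sense of Dwork et al. (2012). Measuring its failure by the probability of an unfair random pair is due to Rothblum and Yona (2018), who take the metric as known. Xue et al. (2026) obtain minimax rates for contextual bandits, also with a known metric.

For unknown metrics, Gillen et al. (2018), Bechavod et al. (2020) and Bechavod (2024) give upper bounds on regret and violations when an auditor reports violations to the learner. Our seller observes only sales. Bechavod et al. (2019) establish a tight trade-off between regret and a group fairness gap. The closest precedent for our linear-regret endpoint is the impossibility of exact meritocratic fairness on a circular action set (Joseph et al. 2018).

**Techniques.** Our statistical argument follows the local asymptotic method of Hájek and Le Cam, and our algorithm uses Le Cam's one-step estimator (see van der Vaart 1998). Lemma 1 uses the rank-sum identity of Mann and Whitney (1947). Lemma 4 compares inversions with rank displacements, in the spirit of Diaconis and Graham (1977).

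## 3. Models and Assumptions

In each period $t=1,\dots,T$ the seller chooses a measurable policy $\pi_t:\mathcal X\to[\underline p,\overline p]\subseteq[0,1]$, using past observations and private randomness. A customer with independent features $x_t\sim P$ is offered $p_t=\pi_t(x_t)$. The seller observes $x_t$ and a purchase indicator $y_t\in\{0,1\}$ with

$$\mathbb E[y_t\mid x_t,p_t]=f(x_t^\top\theta-\alpha p_t).$$

The link $f$ is known. The parameter $\beta=(\theta,\alpha)$ is an unknown point of a closed ball $\mathcal B\subset\mathbb R^{d+1}$ of positive radius. Write $u=x^\top\theta$ and $r(u,p)=pf(u-\alpha p)$, and fix a fairness level $\delta>0$. The following are assumed for all $\beta\in\mathcal B$, $x\in\mathcal X$ and $p\in[\underline p,\overline p]$.

**Assumption 1 (Contexts).** We have $d\ge2$ and $\theta\ne0$. The set $\mathcal X\subset\mathbb R^d$ is compact and convex with nonempty interior. The law $P$ has a density $g$ that is continuous and positive on $\mathcal X$.

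**Assumption 2 (Link).** The function $f$ is twice continuously differentiable, with $0<f<1$ and $f'>0$ at $u-\alpha p$.

**Assumption 3 (Binding constraint).** We have $r_{pp}<0$ and $r_{up}+\delta r_{pp}>0$.

**Assumption 4 (Interior optimum).** There is $a_\beta\neq0$ such that $\pi^*_\beta(x)=a_\beta+\delta x^\top\theta$ lies in $(\underline p,\overline p)$ and $\mathbb E[r_p(u,\pi_\beta^*(x))]=0$.

Assumption 3 says that the seller would like prices to rise faster than fairness allows. It plays the role of the small-$\delta$ condition under which CSW study learning. Lemma 2 confirms that $\pi^*_\beta$ is the optimal fair policy. The condition $a_\beta\ne0$ excludes collinearity and is automatic for linear demand.

**Example 1 (Linear demand).** Let $f$ be the identity and $x$ uniform on $[0.6,0.9]\times[-1,1]^{d-1}$. Take prices in $[0.2,0.5]$ and $\delta=1/4$. The assumptions hold on a small ball around $\beta=(e_1,1)$, where $a_\beta=3/16$.

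**Example 2 (Logistic demand).** Let $f$ be logistic and $x$ uniform on the unit ball. Take prices in $[0.5,0.9]$, $\|\theta\|=0.1$ and $\alpha=1.5$. Then $\alpha p(1-2f)<0.85$, so

$$r_{up}=f'[1-\alpha p(1-2f)]>0,\qquad r_{pp}=-\alpha f'[2-\alpha p(1-2f)]<0.$$

Also $r_p>0$ at $p=0.5$ and $r_p<0$ at $p=0.9$. For small $\delta$ and a small ball $\mathcal B$, both our assumptions and those of CSW's Theorem 4 hold.

### 3.1. Unfair pairs

**Definition 1.** A pair $(x,x')$ is *unfair* for $\pi$ under $\beta$ if $|\pi(x)-\pi(x')|>\delta|(x-x')^\top\theta|$. The probability of this event for independent $x,x'\sim P$ is denoted $v_\beta(\pi)$.

A utility-fair policy has $v_\beta(\pi)=0$. Let $\ell_\beta(\pi)=\mathbb E[r(u,\pi^*_\beta(x))-r(u,\pi(x))]$, and for an algorithm put

$$\mathrm{Reg}_\beta=\mathbb E_\beta\sum_{t=1}^T\ell_\beta(\pi_t),\qquad \mathrm{Vio}_\beta=\mathbb E_\beta\sum_{t=1}^Tv_\beta(\pi_t).$$

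Thus $\mathrm{Vio}_\beta$ is the expected number of failed audits when one random pair is checked per period. We study

$$\mathcal R_T(V)=\inf\Big\{\sup_{\beta\in\mathcal B}\mathrm{Reg}_\beta\ :\ \sup_{\beta\in\mathcal B}\mathrm{Vio}_\beta\le V\Big\}.$$

The infimum is over algorithms that may know everything except $\beta$. Regret can be negative, because the benchmark is exactly fair. Throughout, $c$ and $C$ denote positive constants that do not depend on $\beta$, $T$ or the policy.

## 4. Revenue and unfair pairs in a single period

### 4.1. Cost of a cushion

Fix $\beta$, let $Q$ be the quantile function of $x^\top\theta$, and define

$$\lambda(u)=r_p(u,a_\beta+\delta u),\qquad \Lambda(u)=\mathbb E\big[\lambda(x^\top\theta)\mathbf 1\{x^\top\theta>u\}\big].$$

The function $\lambda$ is strictly increasing with mean zero, so $\Lambda\ge0$. One can read $\Lambda(u)$ as the shadow price of the slope constraint at $u$. It is the continuous counterpart of the Lagrange multipliers used by CSW.

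For bounded measurable $k:\mathcal X\to\mathbb R$, define its inversion probability and weighted spread by

$$D(k)=\Pr\big[(u-u')(k(x)-k(x'))<0\big],\qquad J(k)=\int\Lambda\big(Q(\Pr[k\le y])\big)\,dy.$$

We apply these to the discount $h=\pi^*_\beta-\pi$. If $u>u'$ and $h(x)<h(x')$, then $\pi(x)-\pi(x')>\delta(u-u')$. Every inversion of $h$ is therefore an unfair pair.

**Lemma 1.** *For each $\epsilon\in(0,1)$ there is $C_\epsilon>0$ such that, for all $\beta\in\mathcal B$ and all $k$ with values in an interval of length $L$,*

$$\mathbb E[\lambda(u)k(x)]\ge(1-\epsilon)J(k)-C_\epsilon L\,D(k).$$

### 4.2. Gain from deliberate unfairness

Define the *deterrent fine*

$$\Gamma_\beta=\inf\{\mu\ge0:\ \ell_\beta(\pi)+\mu v_\beta(\pi)\ge0\text{ for all }\pi\}.$$

It is the smallest fine per failed audit at which a fully informed seller gains nothing from unfairness.

**Lemma 2.** *Every policy satisfies $\ell_\beta(\pi)\ge c\,\mathbb E(\pi-\pi^*_\beta)^2-Cv_\beta(\pi)$. Moreover, $c\le\Gamma_\beta\le C$.*

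The probability $v_\beta(\pi)$ can jump as $\beta$ varies. A slight contraction of the policy lets us compare different parameters.

**Lemma 3.** *For $\rho\in(0,1)$ let $\pi^\rho=(1-\rho)\pi+\rho\underline p$. For all $\beta,\beta'\in\mathcal B$,*

$$v_{\beta'}(\pi^\rho)\le v_\beta(\pi)+C\|\beta-\beta'\|/\rho,\qquad |\ell_{\beta'}(\pi^\rho)-\ell_\beta(\pi)|\le C(\rho+\|\beta-\beta'\|).$$

### 4.3. Unfair pairs caused by estimation error

Consider two lines of customers, each parallel to $\theta$. An error in the direction of $\theta$ shifts the discounts on one line relative to the other. The next lemma counts the resulting inversions. Here $|\cdot|$ applied to a set is Lebesgue measure.

**Lemma 4 (Inversions under a random shift).** *Let $E\subset\mathbb R$ be bounded and measurable. Let $k,k':E\to\mathbb R$ be measurable, with $k$ taking values in an interval of length $L$. Let $\xi$ have an even density that is nonincreasing on $[0,\infty)$ and supported in $[-\bar a,\bar a]$. Then*

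$$\mathbb E\,\Big|\big\{(u,u')\in E^2:(u-u')(k(u)+\xi-k'(u'))<0\big\}\Big|\ \ge\ \frac{|E|^2\,\mathbb E|\xi|}{L+2\bar a}.$$

When $E$ is an interval and $k=k'$ is increasing and affine with range of length $L$, the ratio of the two sides tends to one as $\bar a/L\to0$. This is why price tiers cannot improve on a smooth cushion.

## 5. Learning under a budget of unfair pairs

Let $\omega=(f')^2/[f(1-f)]$ and $z=(x,-\pi^*_\beta(x))$. The Fisher information under the optimal policy is $\mathcal I_\beta=\mathbb E[\omega(z^\top\beta)zz^\top]$. It is invertible because $a_\beta\ne0$ and $P$ has a density. Let $\Sigma_\beta$ be the upper left $d\times d$ block of $\mathcal I_\beta^{-1}$.

Write $x=u\theta/\|\theta\|^2+w$ with $w\perp\theta$, and let $g(u,w)$ be the joint density of $(u,w)$. With $\zeta\sim N(0,\Sigma_\beta)$, define

$$M_\beta(u)=\delta\iint\mathbb E|\zeta^\top(w-w')|\,g(u,w)\,g(u,w')\,dw\,dw',\qquad \kappa_\beta=\frac43\int\sqrt{\Lambda_\beta(u)M_\beta(u)}\,du.$$

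The function $M_\beta$ measures how far estimation error separates customers of equal utility. Since $d\ge2$, we have $0<\kappa_\beta\le C$. Finally, set

$$F_\beta(T,V)=\begin{cases}\kappa_\beta^2\,T^{3/2}/V,& V\le\kappa_\beta\Gamma_\beta^{-1/2}T^{3/4},\\[2pt] 2\kappa_\beta\Gamma_\beta^{1/2}\,T^{3/4}-\Gamma_\beta V,&\text{otherwise.}\end{cases}$$

**Theorem 1 (Exact frontier).** *Suppose Assumptions 1–4 hold, $V/\sqrt T\to\infty$ and $V/T\to0$. With $S_T=T^{3/2}/V+V$,*

$$\mathcal R_T(V)=\sup_{\beta\in\mathcal B}F_\beta(T,V)+o(S_T).$$

On the hyperbola, the whole budget is spent on estimation error. Once the marginal value of a violation falls to $\Gamma_\beta$, the remaining budget is better spent on deliberate unfairness. This gives the tangent line.

**Corollary 1.** *Under Assumptions 1–4:*

1. *If $V=O(\sqrt T)$, then $\mathcal R_T(V)=\Theta(T)$.*
2. *The minimax value of $\max\{\mathrm{Reg}_\beta,\mathrm{Vio}_\beta\}$ is $\Theta(T^{3/4})$.*
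3. *Let $\nu^*=\sup_\beta2\kappa_\beta\Gamma_\beta^{-1/2}$. Then $\mathcal R_T(\nu T^{3/4})$ is $\Theta(T^{3/4})$ for fixed $0<\nu<\nu^*$, and $-\Theta(T^{3/4})$ for fixed $\nu>\nu^*$.*

**Remark 1.** Theorem 4 of CSW asserts regret $\tilde O(T^{2/3})$ together with exact fairness of all policies, with probability $1-\tilde O(T^{-2})$. This would give $\mathrm{Vio}_\beta\le1$ for large $T$, contradicting part 1 on Example 2. Their fairness proof bounds $|(x-x')^\top(\hat\theta-\theta)|$ by a small multiple of $|(x-x')^\top\theta|$. That step fails when $x-x'$ is nearly orthogonal to $\theta$, which cannot happen for $d=1$. By part 3, regret $\tilde O(T^{2/3})$ requires $(\nu^*-o(1))T^{3/4}$ unfair pairs. This remark refers to the arXiv version of CSW.

### 5.1. Lower bound

**Theorem 2.** *Let $V$ be as in Theorem 1 and fix any $\beta_0\in\mathcal B$. Every sequence of algorithms with $\sup_\beta\mathrm{Vio}_\beta\le V$ satisfies*

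$$\sup_\beta\mathrm{Reg}_\beta\ge F_{\beta_0}(T,V)-o(S_T).$$

The proof charges a fine $\mu>\Gamma_{\beta_0}$ per unfair pair. By Lemma 2, a good algorithm mostly prices near $\pi^*_{\beta_0}$. Its posterior at time $t$ is then approximately Gaussian with covariance $(t\mathcal I_{\beta_0})^{-1}$. The next proposition bounds the penalized loss of every policy against such a posterior.

Let $N$ be a standard Gaussian vector in $\mathbb R^{d+1}$ conditioned on $\|N\|\le A$. Put $\chi_A=\mathbb E|N_1|/\mathbb E|Z|$, where $Z$ is standard normal, so that $\chi_A\to1$ as $A\to\infty$.

**Proposition 1.** *Fix $\beta_0\in\mathcal B$, $\epsilon\in(0,1/2)$ and $A,B>0$, and let $K=\frac34\kappa_{\beta_0}$. There are $C_*,\eta_*>0$ with the following property. Suppose $\mu\ge(1+\epsilon)\Gamma_{\beta_0}$ and $0<\mu\eta\le\eta_*$. Put*

$$\mathcal N=\{\beta\in\mathcal B:\|\beta-\beta_0\|\le B\eta\},\qquad \mathcal L_\beta(\pi)=\ell_\beta(\pi)+\mu v_\beta(\pi)+C_*\mu\eta.$$

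*Then for every policy $\pi$:*

*(a) $\mathcal L_\beta(\pi)\ge0$ for all $\beta\in\mathcal N$.*

*(b) If $\bar\beta$ is fixed and $\beta=\bar\beta+\eta\mathcal I_{\beta_0}^{-1/2}N$ lies in $\mathcal N$ almost surely, then*

$$\mathbb E\,\mathcal L_\beta(\pi)\ge2(1-\epsilon)^2K\sqrt{\chi_A\mu\eta}.$$

The idea is to cut the utility range into thin slabs. If the discount varies by $L$ across a slab, Lemma 1 charges revenue proportional to $L$, and Lemma 4 charges unfair pairs proportional to $\eta/L$. Balancing the two in each slab produces $\int\sqrt{\Lambda M}$. Complete proofs are in the appendix.

### 5.2. Algorithm design

The algorithm takes a cushion size $s\in(0,1)$, a continuous profile $\psi:\mathbb R\to(0,\infty)$, a policy $\pi^\sharp$ and an integer $n^\sharp\ge0$. These may be selected after the pilot. Set

$$T_0=\lceil T^{2/3}\rceil,\quad \rho_T=T^{-3/10},\quad \Psi(u)=\int_0^u\psi,\quad s_t=\min\{s(T/t)^{1/4},\sqrt s\},\quad z_i=(x_i,-p_i).$$

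**Algorithm 1 (Pricing with a shaped cushion).**

1. *Pilot.* In each of the first $T_0$ periods, use the constant price $\underline p$ or $\overline p$, chosen by a fair coin. Let $\tilde\beta$ minimize $\sum_{i\le T_0}(y_i-f(z_i^\top b))^2$ over $b\in\mathcal B$. Let $\tilde a$ maximize the revenue that $\tilde\beta$ predicts for the pilot customers at prices $a+\delta x_i^\top\tilde\theta$, subject to these prices lying in $[\underline p,\overline p]$.

2. *Cushioned pricing.* For $T_0<t\le T-n^\sharp$, compute
$$H_t=\sum_{T_0<i<t}\omega(z_i^\top\tilde\beta)z_iz_i^\top,\qquad \check\beta_t=\tilde\beta+H_t^{+}\sum_{T_0<i<t}\frac{\omega}{f'}(z_i^\top\tilde\beta)\,\big(y_i-f(z_i^\top\tilde\beta)\big)z_i,$$
where $H_t^+$ is the pseudoinverse. Let $\hat\beta_t$ be the projection of $\check\beta_t$ onto the ball of radius $\rho_T$ around $\tilde\beta$. Use
$$\pi_t(x)=\tilde a+\delta x^\top\hat\theta_t-s_t\Psi(x^\top\hat\theta_t),$$
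clipped to $[\underline p,\overline p]$.

3. *Remaining budget.* Use $\pi^\sharp$ in the last $n^\sharp$ periods.

The third phase is needed only on the linear part of the frontier.

### 5.3. Fairness and regret analysis

**Theorem 3.** *Fix $\psi$ and take $n^\sharp=0$. Suppose $s\to0$ and $\liminf sT^{1/4}>0$. Uniformly over $\beta\in\mathcal B$, Algorithm 1 satisfies*

$$\mathrm{Reg}_\beta\le\Big(\frac43\int\Lambda_\beta\psi+o(1)\Big)sT,\qquad \mathrm{Vio}_\beta\le\Big(\frac43\int\frac{M_\beta}{\psi}+o(1)\Big)\frac{\sqrt T}{s}.$$

The constant profile $\psi\equiv1$ already gives the product $O(T^{3/2})$, without knowledge of $P$. By Cauchy–Schwarz, the best constant is approached as $\psi$ approaches a multiple of $\sqrt{M_\beta/\Lambda_\beta}$. The seller should flatten prices most where customers are easily confused and the shadow price is low.

In Example 1, $\Lambda(u)=(u-0.6)(0.9-u)/1.2$, and $M$ is constant on $[0.6,0.9]$ and of order $\sqrt d$. The best profile is proportional to $[(u-0.6)(0.9-u)]^{-1/2}$, and $\kappa$ is of order $d^{1/4}$.

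## 6. Conclusions

With at least two continuous features, a seller cannot learn to price near-optimally while remaining exactly utility fair. We have determined the exchange between revenue and unfair pairs to leading order, and its natural scale is $T^{3/4}$.

Our criterion counts a violation regardless of its size, and those caused by estimation error have size of order $t^{-1/2}$. A monetary tolerance would define a different frontier. We also leave open the leading constant at $V\asymp\sqrt T$, and the case where the constraint binds on only part of the utility range.

## References

Bechavod Y (2024) Monotone individual fairness. arXiv:2403.06812.

Bechavod Y, Jung C, Wu ZS (2020) Metric-free individual fairness in online learning. arXiv:2002.05474.

Bechavod Y, Ligett K, Roth A, Waggoner B, Wu ZS (2019) Equal opportunity in online classification with partial feedback. arXiv:1902.02242.

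Chen X, Lyu J, Zhang X, Zhou Y (2021) Fairness-aware online price discrimination with nonparametric demand models. arXiv:2111.08221.

Chen X, Simchi-Levi D, Wang Y (2023) Utility fairness in contextual dynamic pricing with demand learning. arXiv:2311.16528. Journal version: *Management Science* 72(3):2619–2633.

Diaconis P, Graham RL (1977) Spearman's footrule as a measure of disarray. *J. Royal Statist. Soc. B* 39(2):262–268.

Dwork C, Hardt M, Pitassi T, Reingold O, Zemel R (2012) Fairness through awareness. *Proc. ITCS*.

Gillen S, Jung C, Kearns M, Roth A (2018) Online learning with an unknown fairness metric. arXiv:1802.06936.

Hall P, Heyde CC (1980) *Martingale Limit Theory and Its Application*. Academic Press.

Joseph M, Kearns M, Morgenstern J, Neel S, Roth A (2018) Meritocratic fairness for infinite and contextual bandits. *Proc. AIES*.

Liu P, Sun WW (2025) Fairness-aware contextual dynamic pricing with strategic buyers. arXiv:2501.15338.

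Mann HB, Whitney DR (1947) On a test of whether one of two random variables is stochastically larger than the other. *Ann. Math. Statist.* 18(1):50–60.

Rothblum GN, Yona G (2018) Probably approximately metric-fair learning. arXiv:1803.03242.

van der Vaart AW (1998) *Asymptotic Statistics*. Cambridge University Press.

Xu J, Qiao D, Wang YX (2023) Doubly fair dynamic pricing. *Proc. AISTATS*.

Xue G, Wang F, Jiang F, Zhao Z, Yu Y (2026) Optimal learning in fairness-aware contextual bandits. arXiv:2611.00979.

# Appendix: proofs

The following facts hold uniformly on $\mathcal B$, by compactness and the implicit function theorem.

- The density of $x^\top\theta$ is at most $C$.
- The intercept $a_\beta$ is Lipschitz in $\beta$, so $|\ell_\beta(\pi)-\ell_{\beta'}(\pi)|\le C\|\beta-\beta'\|$.
- The prices $\pi^*_\beta(x)$ stay at distance at least $c$ from $\underline p$ and $\overline p$.
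- The matrix $\mathcal I_\beta$ is continuous in $\beta$, with eigenvalues at least $c$.

Also $r_{pp}\le-\sigma$ for some $\sigma>0$. Hence, with $h=\pi^*_\beta-\pi$,

$$r(u,\pi^*_\beta(x))-r(u,\pi(x))\ge\lambda(u)h(x)+\tfrac\sigma2h(x)^2.\tag{1}$$

We extend $g$ by zero, so it is continuous outside the null set $\partial\mathcal X$.

We use the martingale central limit theorem in the following form (Hall and Heyde 1980, Corollary 3.1). Suppose the increments of a martingale array are bounded by constants tending to zero, and their conditional covariances have a sum converging in probability to a constant matrix. Then the sum of the increments converges in law to the centered Gaussian with that covariance.

## EC.1. Proofs of the lemmas in Sec. 4

### EC.1.1. Proof of Lemma 1

Let $q=Q^{-1}(x^\top\theta)$, which is uniform on $[0,1]$. Put $\bar\lambda=\lambda\circ Q$ and $\bar\Lambda=\Lambda\circ Q$, so that $\bar\Lambda(q)=\int_q^1\bar\lambda$. This function is concave, vanishes at $0$ and $1$, and is positive in between. Therefore

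$$\bar\Lambda(q)\ge2\bar\Lambda(1/2)\min\{q,1-q\}.\tag{2}$$

The function $Q$ is continuous because the utility has an interval as its support. It changes by at most $C\|\theta-\theta'\|$ when $\theta$ changes to $\theta'$. Thus $\bar\lambda$ is jointly continuous in $(\beta,q)$. Compactness gives a constant $C_\epsilon$ such that, for all $\beta,q,q_0$,

$$|\bar\lambda(q)-\bar\lambda(q_0)|\le\epsilon\bar\Lambda(1/2)+C_\epsilon|q-q_0|.\tag{3}$$

Fix a level $y$. Let $Y=\{k>y\}$, $q_0=\Pr[k\le y]$ and $Y^*=\{q>q_0\}$, so that $P(Y)=P(Y^*)$. We have

$$\Pr[x\in Y,\ x'\notin Y,\ q<q']=\mathbb E[(1-q)\mathbf 1_Y]-P(Y)^2/2.$$

The left side is at most $D(k)$, and it vanishes when $Y$ is replaced by $Y^*$. Subtracting the two identities gives $\mathbb E[|q-q_0|\mathbf 1_{Y\triangle Y^*}]\le D(k)$.

Since $P(Y\triangle Y^*)\le2\min\{q_0,1-q_0\}$, Eqs. (2) and (3) yield

$$\bar\Lambda(q_0)-\mathbb E[\lambda\mathbf 1_Y]=\mathbb E\big[|\bar\lambda(q)-\bar\lambda(q_0)|\mathbf 1_{Y\triangle Y^*}\big]\le\epsilon\bar\Lambda(q_0)+C_\epsilon D(k).$$

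Integrate over $y$ in the interval of length $L$ containing the range of $k$. Because $\mathbb E\lambda=0$, the integral of $\mathbb E[\lambda\mathbf 1_Y]$ is $\mathbb E[\lambda k]$. The integral of $\bar\Lambda(q_0)$ is $J(k)$. $\square$

### EC.1.2. Proof of Lemma 2

Take expectations in (1) and apply Lemma 1 to $h$, using $J(h)\ge0$ and $D(h)\le v_\beta(\pi)$. This proves the inequality and hence $\Gamma_\beta\le C$.

For a small constant $c'>0$, the policy $\pi^*_\beta+c'\lambda(u)$ is feasible and has regret at most $-\frac{c'}2\mathbb E\lambda^2\le-c$. Its violation probability is at most one, so $\Gamma_\beta\ge c$. $\square$

### EC.1.3. Proof of Lemma 3

Suppose a pair is fair for $\pi$ under $\beta$ and unfair for $\pi^\rho$ under $\beta'$. Then $(1-\rho)|(x-x')^\top\theta|>|(x-x')^\top\theta'|$. It follows that $|(x-x')^\top\theta|\le C\|\beta-\beta'\|/\rho$. The bounded utility density gives the first claim. The second follows from Lipschitz continuity of $\ell$ in the prices and the parameter. $\square$

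### EC.1.4. Proof of Lemma 4

First let $\xi$ be uniform on $[-a,a]$. Define

$$\varrho(u)=|E\cap(-\infty,u)|,\qquad n(y)=|\{k'<y\}|,\qquad E_y=\{u\in E:|k(u)-y|\le a\}.$$

For all but countably many $y$, the set $\{u'\in E:(u-u')(y-k'(u'))<0\}$ equals $\{u'<u\}\triangle\{k'<y\}$ up to a null set. Its measure is therefore at least $|\varrho(u)-n(y)|$. Substituting $y=k(u)+\xi$, the expectation in the lemma is at least

$$\frac1{2a}\int\!\!\int_{E_y}|\varrho(u)-n(y)|\,du\,dy.$$

The map $\varrho$ sends Lebesgue measure on $E$ to Lebesgue measure on $[0,|E|]$. So $\{u\in E:|\varrho(u)-n(y)|\le b\}$ has measure at most $2b$. The inner integral is thus at least $\int_0^\infty(|E_y|-2b)_+\,db=|E_y|^2/4$.

The function $y\mapsto|E_y|$ has integral $2a|E|$ and is supported in an interval of length $L+2a$. By Cauchy–Schwarz, the expectation is at least

$$\frac{(2a|E|)^2}{8a(L+2a)}=\frac{|E|^2\,(a/2)}{L+2a}.$$

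Here $a/2=\mathbb E|\xi|$. Slicing the density horizontally represents a general $\xi$ as a mixture of such uniform variables with $a\le\bar a$ (Khinchine's representation). Averaging completes the proof. $\square$

## EC.2. Proof of Proposition 1

In this section $u,w,r,\pi^*,\lambda,\Lambda,M,\Sigma,\Gamma,D$ and $J$ refer to $\beta_0$. Write $\|x\|_\Sigma=(x^\top\Sigma x)^{1/2}$.

**Choice of constants.** Let $\tau=\epsilon\Gamma/(4C_\epsilon)$. Divide the utility range into $m+2$ intervals of equal length $\Delta$ and discard the two outer ones. Call the others $U_j=(u_{j-1},u_j)$, for $j=1,\dots,m$. Put

$$e=\Delta\|\theta_0\|_\Sigma/\|\theta_0\|^2,\qquad \Lambda_j=\inf_{U_j}\Lambda,\qquad g_j(w)=\inf_{u\in U_j}g(u,w),$$

$$M_j=\delta\,\mathbb E|Z|\iint(\|w-w'\|_\Sigma-3e)_+\,g_j(w)g_j(w')\,dw\,dw'.$$

The function $\Lambda$ is continuous and $g$ is continuous almost everywhere. By Fatou's lemma we can fix $m$ such that

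$$\sum_j\Delta\sqrt{\Lambda_jM_j}>(1-\epsilon)K.\tag{4}$$

We will take a sufficiently small $\gamma>0$, and then $\eta_*$ sufficiently small in terms of $\gamma$. Note that $\eta\le\mu\eta/\Gamma\le\eta_*/\Gamma$. Constants $C$ below may depend on $\epsilon,A,B,\tau,m$, but not on $\gamma,\eta,\mu$ or $\pi$.

Let $h=\pi^*-\pi$ and

$$h_\beta(x)=a_{\beta_0}+\delta x^\top\theta-\pi(x).$$

For $\beta\in\mathcal N$ we have $\|h_\beta-h\|_\infty\le C\eta$. Moreover, $u-u'$ and $(x-x')^\top\theta$ have the same sign unless $|u-u'|\le C\eta$. This gives the following fact.

> $(*)$ Outside a set of pairs of probability at most $C\eta$, every pair with $(u-u')(h_\beta(x)-h_\beta(x'))<0$ is unfair for $\pi$ under $\beta$.

Let $\underline v=\inf_{\mathcal N}v_\beta(\pi)$ and choose $\beta_1\in\mathcal N$ with $v_{\beta_1}(\pi)\le\underline v+\eta$. By $(*)$,

$$D(h_{\beta_1})\le\underline v+C\eta.\tag{5}$$

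**Step 1: policies far from optimal.** Suppose $\underline v\ge\gamma$. Lemma 3 with $\rho=\sqrt\eta$ and the definition of $\Gamma$ give $\ell_\beta(\pi)+\Gamma v_\beta(\pi)\ge-C\sqrt\eta$ on $\mathcal N$. Hence $\mathcal L_\beta(\pi)\ge\epsilon\Gamma\gamma-C\sqrt\eta$.

If instead $\ell_{\beta_0}(\pi)\ge\gamma$, then $\mathcal L_\beta(\pi)\ge\gamma-C\eta$. In either case (a) and (b) hold for small $\eta_*$.

We may therefore assume $\underline v<\gamma$ and $\ell_{\beta_0}(\pi)<\gamma$. Then (5), (1) and Lemma 1 applied to $h_{\beta_1}$ give

$$D(h_{\beta_1})\le2\gamma,\qquad \mathbb Eh^2\le C\gamma.\tag{6}$$

**Step 2: profitable outliers.** Define

$$O=\{x:\ |h(x)|>\tau,\ r(u,\pi(x))>r(u,\pi^*(x))\}.$$

Let $\pi^O$ equal $\pi$ on $O$ and $\pi^*$ elsewhere. Let $h^\tau$ and $k$ be $h$ and $h_{\beta_1}$ clipped to $[-\tau,\tau]$. Pointwise,

$$r(u,\pi^*)-r(u,\pi)\ge\lambda h^\tau+\big[r(u,\pi^*)-r(u,\pi^O)\big].$$

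Indeed, if $|h|\le\tau$ or $\lambda h\ge0$, then $x\notin O$ and the claim follows from (1). Otherwise $\lambda h^\tau<0$, and the bracket is the minimum of zero and the left side.

Clipping creates no inversions, so $D(k)\le D(h_{\beta_1})$. Also $\|h^\tau-k\|_\infty\le C\eta$. Take expectations, apply Lemma 1 to $k$ with $L=2\tau$, and apply the definition of $\Gamma$ to $\pi^O$. By (5), every $\beta\in\mathcal N$ satisfies

$$\ell_\beta(\pi)\ge(1-\epsilon)J(k)-\tfrac\epsilon2\Gamma v_\beta(\pi)-\Gamma v_{\beta_0}(\pi^O)-C\eta.\tag{7}$$

Let $v^{\rm out}_\beta$ be the probability that a pair is unfair for $\pi$ under $\beta$ and has exactly one member in $O$. Define $v^{\rm in}_\beta$ likewise, with no member in $O$. We claim that

$$v_{\beta_0}(\pi^O)\le(1+\epsilon/2)\,v^{\rm out}_\beta.\tag{8}$$

For $x\in O$ let $b(x)=\Pr_{x'}[|\pi(x)-\pi^*(x')|>\delta|u-u'|]$. By (1), $\lambda(u)h(x)<0$. Suppose $h(x)<0$; the other case is symmetric. Then $u$ exceeds the zero of $\lambda$, which is interior to the utility range. Therefore

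$$b(x)=\Pr\big[u'<u+|h(x)|/(2\delta)\big]\ge c.$$

Take $\gamma$ with $2\gamma^{1/3}\le\tau$, and consider any $x'$ with

$$|h(x')|\le\gamma^{1/3},\qquad u'<u+\big(|h(x)|-2\gamma^{1/3}\big)/(2\delta).$$

Such an $x'$ lies outside $O$ and satisfies $\pi(x)-\pi(x')>\delta|u-u'|+\gamma^{1/3}$. The pair is therefore unfair under $\beta$ when $\eta_*$ is small.

By (6), Markov's inequality and the bounded utility density, these $x'$ have probability at least $b(x)-C\gamma^{1/3}$. Hence

$$v_\beta^{\rm out}\ge2\,\mathbb E[(b-C\gamma^{1/3})\mathbf 1_O],\qquad v_{\beta_0}(\pi^O)\le2\,\mathbb E[b\mathbf 1_O]+P(O)^2.$$

Since $b\ge c$ on $O$ and $P(O)\le C\gamma^{1/3}$, Eq. (8) follows for small $\gamma$.

Now $v_\beta\ge v_\beta^{\rm in}+v_\beta^{\rm out}$. The coefficient $\mu-\epsilon\Gamma/2$ is at least $(1+\epsilon/2)\Gamma$ and at least $(1-\epsilon)\mu$. So (7) and (8) give

$$\ell_\beta(\pi)+\mu v_\beta(\pi)\ge(1-\epsilon)\big(J(k)+\mu v^{\rm in}_\beta\big)-C\eta.\tag{9}$$

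This proves (a).

**Step 3: the discount on each slab.** Let $q_j=\Pr[u\le u_j]$, $k_j=\min\{y:\Pr[k\le y]\ge q_j\}$ and $L_j=k_j-k_{j-1}$. For $y\in[k_{j-1},k_j)$ we have $\Pr[k\le y]\in[q_{j-1},q_j)$. Thus

$$J(k)\ge\sum_j\Lambda_jL_j.\tag{10}$$

Since $\Pr[k\le k_j]\ge q_j$,

$$\Pr[u>u_j,\ k\le k_j]\ge\Pr[u<u_j,\ k>k_j].$$

A pair with one member in each of these events is an inversion of $k$. By (6), the right side is at most $\sqrt\gamma$. Similarly, $\Pr[k<k_{j-1}]\le q_{j-1}$ gives $\Pr[u>u_{j-1},\ k<k_{j-1}]\le\sqrt\gamma$.

Call $x\in\mathcal X$ with $u\in U_j$ *good* if $k(x)\in[k_{j-1},k_j]$ and $|h(x)|\le\tau/2$. The other points of the slab have probability at most $C\sqrt\gamma$. Good points lie outside $O$ and satisfy $k=h_{\beta_1}$. Since $\bar\beta\in\mathcal N$, the values of $h_{\bar\beta}$ on the good points of slab $j$ lie in an interval of length $L_j+C\eta$.

**Step 4: counting inversions.** Let $\beta$ be random as in (b). Fix $j$ and $w,w'$ with $\varsigma:=\|w-w'\|_\Sigma>3e$. Let $E$ be the set of $u\in U_j$ for which both $(u,w)$ and $(u,w')$ are good.

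For $x=(u,w)$ and $x'=(u',w')$ with $u,u'\in E$, rotational invariance of $N$ gives

$$h_\beta(x)-h_\beta(x')\ \overset{d}{=}\ h_{\bar\beta}(x)-h_{\bar\beta}(x')+\delta\eta\|x-x'\|_\Sigma N_1.$$

The density of $N_1$ is even, nonincreasing on $[0,\infty)$ and supported in $[-A,A]$. Also $\|x-x'\|_\Sigma\in[\varsigma-e,\varsigma+e]$. Hence the density of the last term is at least $(\varsigma-e)/(\varsigma+e)$ times that of $\xi=\delta\eta(\varsigma-e)N_1$.

Apply Fubini's theorem and Lemma 4, and use $(\varsigma-e)^2/(\varsigma+e)\ge\varsigma-3e$. The expected measure of the pairs $(u,u')\in E^2$ inverted by $h_\beta$ is at least

$$\frac{\delta\eta\,\mathbb E|N_1|\,(\varsigma-3e)\,|E|^2}{L_j+C\eta}.$$

We integrate this against $g_j(w)g_j(w')$. We have $|E|^2\ge\Delta^2-2\Delta(\Delta-|E|)$, and Step 3 gives $\iint(\Delta-|E|)g_j(w)g_j(w')\le C\sqrt\gamma$. Summing over slabs and using $(*)$,

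$$\mathbb E\,v^{\rm in}_\beta\ge\chi_A\eta\sum_j\frac{(\Delta^2M_j-C\sqrt\gamma)_+}{L_j+C\eta}-C\eta.\tag{11}$$

Combine (10) and (11), and apply the arithmetic–geometric mean inequality in each slab:

$$J(k)+\mu\,\mathbb E v_\beta^{\rm in}+C\mu\eta\ge2\sqrt{\chi_A\mu\eta}\,\sum_j\sqrt{\Lambda_j(\Delta^2M_j-C\sqrt\gamma)_+}.$$

By (4), the sum is at least $(1-\epsilon)K$ for small $\gamma$. Together with (9), this proves (b) for a sufficiently large $C_*$. $\square$

## EC.3. Proof of Theorem 2

Write $\kappa,\Gamma,\mathcal I$ for the quantities at $\beta_0$. Put $\mu_0=\max\{\Gamma,\kappa^2T^{3/2}/V^2\}$. Then

$$F_{\beta_0}(T,V)=2\kappa\sqrt{\mu_0}\,T^{3/4}-\mu_0V,\tag{12}$$

both terms are $O(S_T)$, and $\mu_0=o(\sqrt T)$.

It suffices to consider horizons at which $\mathrm{Reg}_{\beta_0}\le F_{\beta_0}(T,V)$. Since $S_T=o(T)$, Lemma 2 and Cauchy–Schwarz then give

$$\mathbb E_{\beta_0}\sum_{t\le T}\int|\pi_t-\pi^*_{\beta_0}|\,dP=o(T).\tag{13}$$

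**The prior.** Fix $\epsilon\in(0,1/2)$ and $A$, and set $\mu=(1+\epsilon)\mu_0$. Let $\Xi=R(\mathcal B-\beta_0)$ for a constant $R$. Let $\Xi^-$ be the concentric ball whose radius is smaller by $A\|\mathcal I^{-1/2}\|/\sqrt\epsilon$. Choose $R$ so large that $|\Xi^-|\ge(1-\epsilon)|\Xi|$.

Draw $\xi$ uniformly from $\Xi$ and put $\beta(\xi)=\beta_0+\xi/\sqrt T$. By convexity, $\beta(\xi)\in\mathcal B$ once $\sqrt T\ge R$. We use Proposition 1 with $B=\sup_\Xi\|\xi\|$.

**The likelihood.** Take any sequence $t=t_T$ with $t/T\to\phi\in[\epsilon,1]$. Let $Z_t(\xi)$ be the likelihood ratio of $\beta(\xi)$ to $\beta_0$ for the history before period $t$, including the algorithm's randomness. Only the Bernoulli purchase probabilities contribute. Their logarithms have uniformly continuous second derivatives, so uniformly on $\Xi$,

$$\log Z_t(\xi)=\xi^\top W_t-\tfrac12\xi^\top G_t\xi+o(1).$$

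Here $W_t$ is $T^{-1/2}$ times the sum of the scores at $\beta_0$, and $G_t$ is $T^{-1}$ times the sum of the negative Hessians. All scores and Hessians are bounded.

Under $\beta_0$, the conditional covariance of the $i$th score equals the conditional mean of the $i$th negative Hessian. This matrix is within $C\int|\pi_i-\pi^*_{\beta_0}|\,dP$ of $\mathcal I$. By (13) and Chebyshev's inequality, $G_t\to\phi\mathcal I$ in probability. By the martingale central limit theorem, $W_t\Rightarrow N(0,\phi\mathcal I)$.

Let $\varphi_t$ be the density of $N(0,(t\mathcal I/T)^{-1})$ and put $\hat\xi=(t\mathcal I/T)^{-1}W_t$. Then $\hat\xi\Rightarrow N(0,(\phi\mathcal I)^{-1})$. On an event $\mathcal E$ whose probability tends to one,

$$Z_t(\xi)\ge(1-\epsilon)\,\frac{\varphi_t(\xi-\hat\xi)}{\varphi_t(\hat\xi)}\qquad\text{for all }\xi\in\Xi.$$

**The loss in period $t$.** Take $\eta=t^{-1/2}$, so that $\mu\eta\to0$. The prior expectation of $\mathcal L_\beta(\pi_t)$ is

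$$b_t=\frac1{|\Xi|}\,\mathbb E_{\beta_0}\int_\Xi Z_t(\xi)\,\mathcal L_{\beta(\xi)}(\pi_t)\,d\xi.$$

The integrand is nonnegative by Proposition 1(a). We may thus restrict to the event $\mathcal E\cap\{\hat\xi\in\Xi^-\}$ and to the ellipsoid $\|(t\mathcal I/T)^{1/2}(\xi-\hat\xi)\|\le A$, which then lies in $\Xi$.

The density $\varphi_t(\cdot-\hat\xi)$ gives this ellipsoid a mass $P_A$ that depends only on $A$ and $d$, with $P_A\to1$ as $A\to\infty$. Conditioned on the ellipsoid, $\beta(\xi)$ has the law in Proposition 1(b), with $\bar\beta=\beta(\hat\xi)$. Therefore

$$b_t\ge2(1-\epsilon)^3P_AK\sqrt{\chi_A\mu}\;t^{-1/4}\cdot\frac1{|\Xi|}\,\mathbb E_{\beta_0}\!\left[\frac{\mathbf 1\{\mathcal E,\ \hat\xi\in\Xi^-\}}{\varphi_t(\hat\xi)}\right].$$

By weak convergence of $\hat\xi$, the last expectation tends to $|\Xi^-|$. The sequence $t_T$ was arbitrary. Hence, for all large $T$ and all $t\in[\epsilon T,T]$,

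$$b_t\ge2(1-\epsilon)^5P_AK\sqrt{\chi_A\mu}\;t^{-1/4}.$$

**Summation.** For $t<\epsilon T$, use Proposition 1(a) with $\eta=T^{-1/2}$. Summing over all periods and using $\kappa=\frac43K$,

$$\sup_\beta\mathrm{Reg}_\beta+\mu V\ge2(1-\epsilon)^5(1-\epsilon^{3/4})P_A\sqrt{\chi_A}\,\kappa\sqrt\mu\,T^{3/4}-O(\mu\sqrt T).$$

The last term is $o(S_T)$, because $\mu=o(\sqrt T)$. Compare with (12) and divide by $S_T$. Letting $T\to\infty$, and then $\epsilon\to0$ and $A\to\infty$, proves the theorem. $\square$

## EC.4. Proof of Theorem 3

Write $\varepsilon_i=y_i-f(z_i^\top\beta)$.

### EC.4.1. The pilot

Let $d_b(z)=f(z^\top b)-f(z^\top\beta)$. The least squares estimate satisfies

$$\sum_{i\le T_0}d_{\tilde\beta}(z_i)^2\le2\sum_{i\le T_0}\varepsilon_id_{\tilde\beta}(z_i).$$

The pilot vectors $z_i$ are bounded and i.i.d. with nonsingular second moment, and $f'\ge c$. So the left side is at least $cT_0\|\tilde\beta-\beta\|^2$ with probability $1-Ce^{-cT_0}$.

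Hoeffding's inequality and a union bound over a $1/T$-net of $\mathcal B$ bound the right side by $C\sqrt{T_0\log T}\,\|\tilde\beta-\beta\|+C$, with probability $1-C/T$. Thus $\|\tilde\beta-\beta\|\le C\sqrt{\log T/T_0}$.

On this event $a_\beta$ is feasible in the problem defining $\tilde a$. The averaged objective is $\sigma$-strongly concave. Its derivative at $a_\beta$ is $T_0^{-1}\sum_i\lambda(x_i^\top\theta)+O(\|\tilde\beta-\beta\|)$. Another application of Hoeffding's inequality gives $|\tilde a-a_\beta|\le C\sqrt{\log T/T_0}$.

Consequently, for large $T$, the event

$$\mathcal G=\{\|\tilde\beta-\beta\|+|\tilde a-a_\beta|\le\rho_T/2\}$$

has probability at least $1-C/T$. Its complement contributes $O(1)$ to regret and violations. The pilot has no unfair pairs and regret at most $T_0$.

From now on we condition on a pilot outcome in $\mathcal G$. All estimates are uniform in that outcome and in $\beta$.

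### EC.4.2. Regret

For large $T$ no clipping occurs, and uniformly in $x$,

$$\pi^*_\beta(x)-\pi_t(x)=s_t\Psi(u)+O(\rho_T).\tag{14}$$

Fubini's theorem and $\mathbb E\lambda=0$ give $\mathbb E[\lambda\Psi]=\int\Lambda\psi$. By Taylor expansion,

$$\ell_\beta(\pi_t)\le s_t\int\Lambda\psi+C(\rho_T+s_t^2).$$

We have $\sum_ts_t\le\frac43sT$, $s_t\le\sqrt s\to0$ and $T_0+T\rho_T=o(sT)$. Summing proves the regret bound.

### EC.4.3. Estimation error

Let $n=t-T_0-1$ and $e_t=\hat\theta_t-\theta$. By (14), each summand of $H_t$ has conditional mean $\mathcal I_\beta+o(1)$. For $n\ge1$, Chebyshev's inequality gives $H_t\succeq n\mathcal I_\beta/2$ with probability at least $1-C/n$. On that event, expanding $f$ gives

$$\check\beta_t-\beta=H_t^{-1}\Big[\sum_{T_0<i<t}\frac\omega{f'}(z_i^\top\tilde\beta)\,\varepsilon_iz_i+O(n\rho_T^2)\Big].$$

The sum is a martingale with bounded increments and conditional covariances $\mathcal I_\beta+o(1)$. Also $\rho_T^2=o(T^{-1/2})$. Projection does not increase the error, and always $\|e_t\|\le2\rho_T$. Therefore

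$$\mathbb E\|e_t\|^2\le C/(t-T_0).\tag{15}$$

Fix $\epsilon>0$. Take any sequence of parameters, pilot outcomes and times $t\ge\epsilon T$, and pass to a subsequence on which the parameters converge. Then $H_t/n-\mathcal I_\beta\to0$ in probability, and the projection is inactive with probability tending to one.

The martingale central limit theorem now gives weak convergence of $\sqrt t\,e_t$. The moment bound (15) upgrades this to convergence in the 1-Wasserstein distance $d_W$. Hence, uniformly for $t\ge\epsilon T$,

$$d_W\big(\sqrt t\,e_t,\ N(0,\Sigma_\beta)\big)\to0.\tag{16}$$

### EC.4.4. Unfair pairs

Put $X=u-u'$ and $Y=e_t^\top(x-x')$. Let $\bar\psi$ be the average of $\psi$ between the two estimated utilities. For large $T$, the pair is unfair exactly when

$$(1-s_t\bar\psi/\delta)\,|X+Y|>|X|.$$

This implies $|X|<\delta|Y|/(s_t\bar\psi)$. In particular,

$$v_\beta(\pi_t)\le C\|e_t\|/s_t.\tag{17}$$

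Since $s_t\ge s$, it also implies $|X|\le C\rho_T/s=o(1)$.

If $X$ and $Y$ have opposite signs, unfairness requires $|X|<|Y|/2$. Such pairs have probability at most $C\|e_t\|=o(\|e_t\|/s_t)$. For the other unfair pairs, $X$ lies between $0$ and

$$\frac{\delta Y}{s_t\bar\psi}=\frac1{s_t}\Big[\frac{\delta\,e_t^\top(w-w')}{\psi(u)}+o(\|e_t\|)\Big].$$

Here we used $Y=e_t^\top(w-w')+O(\|e_t\||X|)$ and uniform continuity of $\psi$ on compact sets. Given $(u,w,w')$, this confines $u'$ to an interval whose length is the absolute value of the right side, up to the same error.

Replacing $g(u',w')$ by $g(u,w')$ on that interval changes the probability by $o(\|e_t\|/s_t)$. Indeed, the oscillation of $g$ over balls of vanishing radius has integral tending to zero. Thus

$$s_t\,v_\beta(\pi_t)\le\delta\iiint\frac{|e_t^\top(w-w')|}{\psi(u)}\,g(u,w)g(u,w')\,du\,dw\,dw'+o(\|e_t\|).$$

The integral is a $C$-Lipschitz, positively homogeneous function of $e_t$. By (15) and (16), for $t\ge\epsilon T$,

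$$\mathbb E\,v_\beta(\pi_t)\le\frac{\int M_\beta/\psi+o(1)}{s_t\sqrt t}.$$

For these $t$ and large $T$ we have $s_t=s(T/t)^{1/4}$, so $\sum_t(s_t\sqrt t)^{-1}\le\frac43\sqrt T/s$. By (15) and (17), the earlier periods contribute at most $C\sqrt{\epsilon T}/s$. Letting $\epsilon\to0$ completes the proof. $\square$

The per-period upper bounds above are nonnegative and hold conditionally on the pilot. They therefore remain valid if the second phase ends early, or if the pilot selects the inputs from a fixed finite list.

## EC.5. Proofs of Theorem 1 and Corollary 1

### EC.5.1. Lower bound in Theorem 1

The pairs $(\kappa_\beta,\Gamma_\beta)$ lie in a rectangle $[0,C]\times[c,C]$. On this rectangle the formula for $F$ is $CS_T$-Lipschitz. Choose finitely many parameters whose pairs form an $\epsilon$-net of all the pairs, and apply Theorem 2 to each. This gives

$$\mathcal R_T(V)\ge\sup_\beta F_\beta(T,V)-(C\epsilon+o(1))S_T,$$

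and $\epsilon$ is arbitrary.

### EC.5.2. Upper bound in Theorem 1

Fix $\epsilon>0$. For each $b\in\mathcal B$ we construct inputs that work near $b$, using a small tolerance $\epsilon_b\in(0,\Gamma_b)$.

*The profile.* For small $\epsilon'>0$, the function $\sqrt{(M_b+\epsilon')/(\Lambda_b+\epsilon')}$ is bounded above and away from zero. Approximating it almost everywhere by continuous functions with the same bounds gives a profile $\psi_b$ such that

$$\frac43\int\Lambda_\beta\psi_b<\kappa_b+\epsilon_b,\qquad \frac43\int\frac{M_\beta}{\psi_b}<\kappa_b+\epsilon_b\tag{18}$$

at $\beta=b$. Both integrals are continuous in $\beta$, by dominated convergence with a locally continuous orthonormal basis of $\theta^\perp$. So (18) holds in a neighborhood of $b$.

*The final policy.* By the definition of $\Gamma_b$, there are a policy $\pi$ and a number $\bar v_b>v_b(\pi)$ with $\ell_b(\pi)<-(\Gamma_b-\epsilon_b)\bar v_b$. Take $\pi_b^\sharp=\pi^\rho$ with $\rho$ small. By Lemma 3, all $\beta$ in a neighborhood of $b$ satisfy

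$$v_\beta(\pi^\sharp_b)\le\bar v_b,\qquad \ell_\beta(\pi_b^\sharp)\le-(\Gamma_b-\epsilon_b)\bar v_b.\tag{19}$$

*The budget.* Set

$$V_b=\min\{V,\kappa_b\Gamma_b^{-1/2}T^{3/4}\},\qquad s=(\kappa_b+2\epsilon_b)\sqrt T/V_b,\qquad n^\sharp=\lfloor(V-V_b)/\bar v_b\rfloor.$$

Then $s$ meets the conditions of Theorem 3 and $n^\sharp=o(T)$. Suppose $\beta$ satisfies (18) and (19). Conditionally on a pilot outcome in $\mathcal G$, the expected number of violations is at most

$$\frac{\kappa_b+\epsilon_b+o(1)}{\kappa_b+2\epsilon_b}\,V_b+(V-V_b).$$

This is below $V$ by a margin tending to infinity. For large $T$, the conditional regret is at most

$$(\kappa_b+2\epsilon_b)^2\,T^{3/2}/V_b-(\Gamma_b-\epsilon_b)(V-V_b)+O(1).$$

We have $F_b(T,V)=\kappa_b^2T^{3/2}/V_b-\Gamma_b(V-V_b)$ and $T^{3/2}/V_b=O(S_T)$. So $\epsilon_b$ can be fixed small enough that this regret is at most $F_b(T,V)+\epsilon S_T$.

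*Selection.* Cover $\mathcal B$ by finitely many of these neighborhoods. For large $T$, the set $\{\beta\in\mathcal B:\|\beta-\tilde\beta\|\le\rho_T\}$ lies in one of them, by the Lebesgue number lemma. Use the corresponding inputs. On $\mathcal G$ that neighborhood contains the true parameter, and the complement of $\mathcal G$ contributes $O(1)$. Thus the budget is respected for large $T$, and

$$\mathcal R_T(V)\le\sup_bF_b(T,V)+\epsilon S_T+O(1).$$

Since $\epsilon$ is arbitrary, Theorem 1 follows. $\square$

### EC.5.3. Proof of Corollary 1

For part 1, a constant price gives $\mathcal R_T(V)\le T$. Suppose $\mathcal R_T(V)\le\epsilon_TT$ along a subsequence, with $\epsilon_T\to0$. We may assume $\epsilon_T\ge1/\log T$. The budget $V'=\sqrt{T/\epsilon_T}$ eventually exceeds $V$ and lies on the hyperbolic part of the frontier. Theorem 2 gives

$$\mathcal R_T(V)\ge\mathcal R_T(V')\ge c\sqrt{\epsilon_T}\,T,$$

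which is a contradiction.

For part 3, $F_\beta(T,\nu T^{3/4})/T^{3/4}$ does not depend on $T$, and it is positive exactly when $\nu<2\kappa_\beta\Gamma_\beta^{-1/2}$. If $\nu>\nu^*$, it is at most $-\Gamma_\beta(\nu-\nu^*)\le-c(\nu-\nu^*)$ for every $\beta$. Theorem 1 gives both claims.

Part 2 follows by applying part 3 at $\nu^*/2$ and at $2\nu^*$. $\square$
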